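\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corol}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Minimax Optimal Omnibus Conditional Independence Testing with One Realization of a Nonstationary Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic generalized covariance measure tests conditional independence from a single realization of a nonstationary nonlinear process. It responds only to conditional covariances, and its theory does not say how weak a dependence can be detected. We construct an omnibus test that accepts any regression method, learns its transformations from the path being tested, and controls the Type I error in finite samples. We then determine the minimax separation rate, up to constant factors, as a function of the sample size, the speed of the drift, the decay of the temporal dependence, and the product $\delta$ of the two regression errors. The test attains this rate in every dimension. When the dependence is Lipschitz in rescaled time, the rate is $\max\{n^{-2/5},(\delta^2/n)^{1/5},\delta\}$. Hence the product-rate condition $\delta=O(n^{-1/2})$ is necessary for oracle power, although the oracle rate is only $n^{-2/5}$. The main tools are stopped sums of residual products and mixtures of alternatives that coincide exactly with mixtures of null distributions.
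\end{abstract}

\section{Introduction}

Tests of whether $X$ and $Y$ are independent given $Z$ underlie many methods for variable selection and causal discovery. By the hardness theorem of \citet{SP}, such a test has power only if the null hypothesis is restricted. Their generalized covariance measure (GCM) restricts it by asking that the regressions of $X$ and of $Y$ on $Z$ have errors whose product is $o(n^{-1/2})$. This property is called rate double robustness.

\citet{WHR} brought the GCM to the setting in which one realization of a nonstationary nonlinear process is observed. Their dynamic GC\-M (dGCM) test has uniformly asymptotic Type I error control. It is not omnibus, and they leave open how to choose transformations that would make it so without independent data. They also observe that dependence which appears only briefly may be undetectable. This raises the question that we answer here: how strong, and how persistent, must a conditional dependence be before one realization reveals it?

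The difficulty is that three things resemble one another on a single path: a dependence that drifts, the memory of the process, and the errors of the regressions. One might expect the last of these to add its product $\delta$ to the best rate attainable with known regression functions, as it does when estimating an expected conditional covariance \citep{BKW}. We show that this is false. Regression errors that are polynomially smaller than the oracle rate make every test polynomially worse.

\subsection{Related Work}

We measure dependence by a kernel covariance of the type used by \citet{ZPJS}, which goes back to the criterion of \citet{Daudin}. For iid data, \citet{SHB} and \citet{LKSS} widen the power of the GCM by learning a weight or a projection on a separate sample, and \citet{NBW} obtain minimax rates under smoothness assumptions. Our statistic pairs a direction learned on one stretch of data with a later stretch. That idea appears in cross U-statistics \citep{KR} and in tests by betting \citep{PR,HS}.

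Recent tests for time series include those of \citet{SS}, a generator-based test for strictly stationary sequences (arXiv:2612.49051), and the unconditional tests of \citet{Zhang} for high-dimensional nonstationary series. We know of no minimax theory for omnibus conditional independence testing from one nonstationary realization.

The first term of our rate is the classical rate of nonparametric signal detection \citep{IS}. We treat the regressions as black boxes of given accuracy, following \citet{BKW}. One of our regimes has the same form as the intermediate regime in tolerant testing \citep{CJKL,KMWB}, and Theorem~\ref{thm:indep} uses the moment matching method of \citet{LNS} and \citet{CL}. Two of our lower bounds use covariates that depend on earlier responses, a device known from adaptive linear models \citep{Lin}.

\subsection{Our Contributions}

\begin{itemize}
\item We show that transformations can be learned, by any method, from the realization being tested (Proposition~\ref{prop:any}).
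\item We give an omnibus test with finite-sample, distribution-uniform Type I error control (Theorem~\ref{thm:level}). Apart from the accuracy of the regressions, its validity needs no restriction on nonstationarity or dimension. It does not need exact exogeneity.
\item We find the minimax separation rate with no logarithmic gap, and our test attains it (Theorem~\ref{thm:main}). The rate has five regimes. In four of them, below the threshold, the worst-case power of a test cannot exceed its level.
\item We show that the product-rate condition is necessary for oracle power (Corollary~\ref{cor:ls}). Up to a logarithm, the loss caused by violating it occurs even with independent observations (Theorem~\ref{thm:indep}).
\end{itemize}

\paragraph*{Paper Outline.} Section~\ref{sec:test} describes the test. Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:concl} discusses their limits. The upper and lower bounds are proved in Sections~\ref{app:upper} and~\ref{app:lower} of the supplement.

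\section{An Omnibus Dynamic Covariance Measure}\label{sec:test}

\subsection{Setting and Notation}

We observe $(X_t,Y_t,Z_t)\in\mathbb{R}^{d_X}\times\mathbb{R}^{d_Y}\times\mathbb{R}^{d_Z}$ for $t\in[n]=\{1,\dots,n\}$, where $n\geq2$. The vectors may contain lags, and their laws and dimensions may change with $n$. They are adapted to a filtration $(\F_t)_{t\in\mathbb{Z}}$, which need not be observed. As in \citet{WHR}, the null hypothesis is
\begin{equation}\label{eq:null}
X_t\ci Y_t\mid Z_t\quad\text{for all }t\in[n].
\end{equation}

Let $\phi,\psi,\chi$ be Hilbert space feature maps of the kernel $\exp(-\|x-x'\|^2/2)$ on the three spaces. Their values have norm one. Define
\[
f_t(z)=\E\{\phi(X_t)\mid Z_t=z\},\qquad g_t(z)=\E\{\psi(Y_t)\mid Z_t=z\},
\]
the errors $\varepsilon_t=\phi(X_t)-f_t(Z_t)$ and $\xi_t=\psi(Y_t)-g_t(Z_t)$, and
\[
R_t=\varepsilon_t\otimes\xi_t\otimes\chi(Z_t),\qquad \rho_t=\E R_t,\qquad \Delta=\frac1n\sum_{t=1}^n\|\rho_t\|.
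\]
We have $\|R_t\|\leq4$ and, by Cauchy--Schwarz, $\|\rho_t\|\leq1$.

Let $P_t$ be the law of $(X_t,Y_t,Z_t)$, and let $Q_t$ be the conditionally independent law with the same $(X,Z)$ and $(Y,Z)$ marginals. Then $\rho_t=\int\phi\otimes\psi\otimes\chi\,d(P_t-Q_t)$. The Gaussian kernel embeds probability measures injectively \citep{Sri}, so $\Delta=0$ if and only if \eqref{eq:null} holds. Because the norm is taken before averaging, dependencies at different times cannot cancel in $\Delta$.

\subsection{Regression for Nonstationary Time Series}

Let $\hat f_t,\hat g_t$ be estimates of $f_t,g_t$ with values in the unit ball, obtained by any method. The residual products are
\[
\hat R_t=\{\phi(X_t)-\hat f_t(Z_t)\}\otimes\{\psi(Y_t)-\hat g_t(Z_t)\}\otimes\chi(Z_t),
\]
and the estimation errors are $w_t^f=f_t(Z_t)-\hat f_t(Z_t)$ and $w_t^g=g_t(Z_t)-\hat g_t(Z_t)$. The test uses only the inner products $\ip{\hat R_t}{\hat R_v}$. For a linear smoother, these are computed from kernel evaluations.

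\subsection{Main Ideas and the Algorithm}

Suppose that $\rho_t$ is close to a vector $u$ for about $L$ steps. The sum of the residual products over one window then has mean close to $Lu$. Its inner product with a later sum is positive on average, whatever the direction of $u$. We add these inner products over time, and leave a gap between the two windows to weaken the effect of memory.

An unusually large first sum would magnify any bias in the second, so the first sum must be capped. Clipping does this, but it gives skewed noise a nonzero mean, which can exceed the signal. Instead, we \emph{stop} the sum when it becomes large. By optional stopping \citep{Wald}, martingale noise then keeps mean zero. We also average over starting points, so that a few poor fitted values cannot set the direction for a whole block.

Fix integers $1\leq M\leq m$ and a number $K\geq1$, and suppose that $L=2Mm\leq n/4$. For a starting time $t$ and $i\in[M]$, define
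\[
I_{t,i}=\{t+(2i-1)m+1,\dots,t+2im\},\qquad D_{t,i}=\sum_{v\in I_{t,i}}\hat R_v.
\]
Let $\nu_t$ be the first $i$ with $\|D_{t,1}+\dots+D_{t,i}\|>Km$, and let $\nu_t=M$ if there is none. Put $B_j=\{(j-1)L+1,\dots,jL\}$ and $k=\lfloor n/L\rfloor-3$, and define
\begin{equation}\label{eq:stat}
A_t=\sum_{i\leq\nu_t}D_{t,i},\qquad \bar A_j=\frac1L\sum_{t\in B_j}A_t,\qquad
T=\sum_{j=1}^k\sum_{t\in B_{j+3}}\ip{\bar A_j}{\hat R_t}.
\end{equation}

\begin{algorithm}[ht]
\caption{The omnibus test}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} data, regression method, delay $h_0$, parameters $m,M,K$, level $\alpha$
\For{each $t\in[n]$}
\State Fit $\hat f_t,\hat g_t$ on data up to time $t-h_0$, and form $\hat R_t$
\EndFor
\State Compute the stopped sums and the statistic $T$ in \eqref{eq:stat}
\State \textbf{Output:} reject if $T>c_\alpha$, with $c_\alpha$ from Theorem~\ref{thm:level}
\end{algorithmic}
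\end{algorithm}

\section{Assumptions and the Main Theoretical Results}\label{sec:theory}

Fix $\beta>2$ and $\Theta\geq1$. The letters $C$ and $C_0$ denote constants that depend only on $\beta$ and $\Theta$. The value of $C$ may change between appearances.

\subsection{Dependence, Predictions, and Nonstationarity}

\begin{assumption}[Decay of temporal dependence]\label{a:dep}
For all $t\in[n]$ and $h\geq1$, each of
\[
\E\|\E(\varepsilon_t\mid Z_t,\F_{t-h})\|,\qquad
\E\|\E(\xi_t\mid Z_t,\F_{t-h})\|,\qquad
\E\|\E(R_t\mid\F_{t-h})-\rho_t\|
\]
is at most $\Theta h^{-\beta}$.
\end{assumption}

This is an $L^1$ mixingale condition \citep{Andrews}. It holds for every absolutely regular process whose mixing coefficients are at most $\Theta h^{-\beta}/10$. Indeed, each quantity is the mean of an inner product that is bounded by $5$ and has mean zero when the present and the past are made independent. If $R_t$ has functional dependence measure $O(h^{-\bar\beta})$ in the sense of \citet{Wu}, then the third bound holds for the filtration of the inputs with $\beta=\bar\beta-1$. So $\beta>2$ corresponds to the range $\bar\beta>3$ of \citet{WHR}. The first two bounds replace the exact exogeneity conditions in their Assumption~3.4.

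\begin{assumption}[Accuracy of the predictions]\label{a:reg}
For some $\delta\in[0,1]$,
\[
\frac1n\sum_{t=1}^n\E\big(\|w_t^f\|\,\|w_t^g\|\big)\leq\delta.
\]
The functions $\hat f_t,\hat g_t$ are either nonrandom, or $\F_{t-h_0}$-measurable for a delay $h_0$ with $h_0^{-\beta}\leq\delta$.
\end{assumption}

For example, $\delta=n^{-1/2}$ calls for a delay of only $\lceil n^{1/(2\beta)}\rceil$ steps. The last assumption is needed only for power.

\begin{assumption}[Drift of the dependence]\label{a:drift}
For some smoothness $s\in(0,1]$ and time scale $\ell\in[1,n]$,
\[
\frac1n\sum_{t=1}^{n-h}\|\rho_{t+h}-\rho_t\|^2\leq(h/\ell)^{2s}\quad\text{for all }1\leq h<n.
\]
\end{assumption}

Local stationarity with a Lipschitz mechanism gives $s=1$ and $\ell\asymp n$. A total variation bound $\sum_t\|\rho_{t+1}-\rho_t\|\leq V$, with $1\leq V\leq n/2$, gives $s=1/2$ and $\ell=n/(2V)$. Such a bound allows abrupt changes, and it follows from Assumption~3.6 of \citet{WHR} applied to $R_t$.

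\subsection{Type I Error Control}

Our first result allows the transformation to be chosen by any method that sees only sufficiently old data.

\begin{prop}\label{prop:any}
Suppose that \eqref{eq:null} and Assumptions~\ref{a:dep} and~\ref{a:reg} hold. For any integer $L\geq1$ and any $\F_{t-L}$-measurable vectors $a_t$ with $\|a_t\|\leq1$,
\[
\E\Big|\sum_{t=1}^n\ip{a_t}{\hat R_t}\Big|\leq C\{n^{1/2}+n(\delta+L^{-\beta})\}.
\]
\end{prop}

The stopped sums can be much smaller than their cap. For them we need a sharper bound.

\begin{theorem}\label{thm:level}
Put $\Lambda=(nL)^{1/2}+m^2+nm(\delta+L^{-\beta})$. There is a constant $C_0$ such that $\E|T|\leq C_0K^2\Lambda$ whenever \eqref{eq:null} and Assumptions~\ref{a:dep} and~\ref{a:reg} hold. Hence Algorithm~\ref{algo} with $c_\alpha=C_0K^2\Lambda/\alpha$ has level $\alpha$.
\end{theorem}

\subsection{Main Theoretical Result}

Define $r=\max(r_1,\dots,r_5)$, where
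\begin{gather*}
r_1=(n\ell)^{-\frac{s}{4s+1}},\qquad r_2=\delta,\qquad r_3=(\delta^2/\ell)^{\frac{s}{4s+1}},\\
r_4=(\delta/\ell)^{1/(2+\frac1s+\frac1\beta)},\qquad
r_5=\ell^{-1/(\frac1s+\frac1\beta+\frac1{\beta+1})}.
\end{gather*}
To tune the test, put $L_0=\min(\ell r^{1/s},r^{-2})$. Among the integers $1,2,4,8,\dots$, let $m$ be the smallest that is at least $\max(L_0^{1/2},r^{-1/\beta})$, and let $M$ be the smallest that is at least $L_0/m$. These choices are admissible if $r\leq1/16$. Otherwise we use the test that never rejects.

In the lower bound, a test may use the data, the fitted functions, the values of $(\beta,\Theta,\delta,s,\ell)$, and external randomness. It has level $\alpha$ if it rejects with probability at most $\alpha$ whenever \eqref{eq:null} and Assumptions~\ref{a:dep} and~\ref{a:reg} hold.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1/2)$. There are positive constants $K,C_1,c_1$, depending only on $(\alpha,\beta,\Theta)$, with the following properties.
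\begin{enumerate}
\item[(i)] The tuned test has level $\alpha$. Under Assumptions~\ref{a:dep}--\ref{a:drift}, its power is at least $1-\alpha$ whenever $\Delta\geq C_1r$. More generally, for $\lambda\geq1$, we have $\PP(T>\lambda c_\alpha)\geq1-\alpha$ whenever $\Delta\geq C_1\lambda r$.
\item[(ii)] Let $d_X,d_Y,d_Z\geq1$. Every test of level $\alpha$ has power less than $1-\alpha$ at some distribution that satisfies Assumptions~\ref{a:dep}--\ref{a:drift} and has $\Delta\geq c_1r$. If $r>r_1$, this distribution can be chosen so that the power is at most $\alpha$.
\end{enumerate}
\end{theorem}

Each term has its own cause. The term $r_1$ comes from sampling noise, and $r_2$ from regression errors that imitate the whole dependence. For $r_3$, the errors imitate only the part of the dependence that can be predicted from the past, which is far smaller. For $r_4$ and $r_5$, the dependence arrives in rare bursts, and the only evidence against the null is that nearby bursts have the same sign. Regression errors ($r_4$) or memory ($r_5$) can produce that agreement.

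Two remarks extend the theorem. First, $(s,\ell)$ need not be known. Run the test for all admissible pairs $(m,M)$ of powers of two, each at level $\alpha/\log_2^2n$. By the last claim in (i), this costs at most a factor $\log_2^2n$ in the separation. Second, in the proof of (ii) the fitted functions are nonrandom, and $\E\|w_t^f\|^2$ and $\E\|w_t^g\|^2$ are at most $\delta$ at every time. Thus time-uniform error bounds, as used by \citet{WHR}, would not improve the rate.

\begin{corol}\label{cor:ls}
If $\ell=n$ and $s\geq1/2$, then
\[
r=\max\big\{n^{-\frac{2s}{4s+1}},\ (\delta^2/n)^{\frac{s}{4s+1}},\ \delta\big\}.
\]
The oracle rate $n^{-2s/(4s+1)}$ is attainable if and only if $\delta=O(n^{-1/2})$.
\end{corol}

For $s=1$, the regimes change at $\delta=n^{-1/2}$ and $\delta=n^{-1/3}$. The rate $n^{-2/5}$ is out of reach for the maximum partial sum used by the dGCM. A covariance $a\sin\{t/(an)\}$ has partial sums of order $na^2$, which lie below the noise level $n^{1/2}$ unless $a\gtrsim n^{-1/4}$.

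Our lower bound for $r_3$ uses a covariate that depends on earlier responses. The next result shows that this accounts for at most a logarithmic factor.

\begin{theorem}\label{thm:indep}
Suppose that $r=r_3$. Restrict both hypotheses to temporally independent observations with constant covariates and nonrandom fitted values. The first claim in Theorem~\ref{thm:main}(ii) remains true with $c_2r/\log(e+n\delta^2)$ in place of $c_1r$, where $c_2>0$ depends only on $\alpha$.
\end{theorem}

For unconditional independence, no assumption on a regression method is needed.

\begin{corol}\label{cor:uncond}
Let the covariate be constant, let $\ell=n$, and let $s\geq1/2$. Consider the processes that satisfy Assumption~\ref{a:dep} and for which each of $(\rho_t)$, $(f_t)$, $(g_t)$ satisfies the inequality in Assumption~\ref{a:drift}. The minimax separation rate for testing $X_t\ci Y_t$ at all times is $n^{-2s/(4s+1)}$. Algorithm~\ref{algo} attains it with moving averages as the fitted values.
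\end{corol}

\section{Conclusion}\label{sec:concl}

Theorem~\ref{thm:main} identifies the conditional dependencies that one nonstationary realization can reveal. In particular, for fixed $s$, every fixed separation eventually becomes detectable if and only if $\ell\to\infty$ and $\delta\to0$.

The rates are exact for the stated model. Stronger mixing conditions, a smaller class of drifts, or structural knowledge of the regression functions may permit faster ones. We have not treated $\beta\leq2$. Our critical value is conservative and requires bounds on the dependence and on $\delta$. A calibration with asymptotically exact size remains to be found.

\appendix
\bigskip
\begin{center}{\large\bf SUPPLEMENT}\end{center}

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Decomposing the Residual Products}

The fourth moment argument in the next lemma follows \citet{DD}.

\begin{lemma}\label{lem:dec}
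Under Assumptions~\ref{a:dep} and~\ref{a:reg}, we can write $\hat R_t=\rho_t+N_t+b_t$ with adapted $N_t,b_t$ such that
\[
\|N_t\|\leq21,\qquad \E\|\E(N_t\mid\F_{t-h})\|\leq9\Theta h^{-\beta},\qquad \sum_t\E\|b_t\|\leq Cn\delta.
\]
Moreover, $\E\|\sum_{t\in I}N_t\|^4\leq C|I|^2$ for every interval $I\subseteq[n]$.
\end{lemma}

\begin{proof}
Let $c_t=(\varepsilon_t\otimes w_t^g+w_t^f\otimes\xi_t)\otimes\chi(Z_t)$, so that $\|c_t\|\leq8$. Let $\bar c_t=\E(c_t\mid\F_{t-h_0})$. For nonrandom fitted functions, take $h_0=\infty$ and $\bar c_t=0$. Put
\[
N_t=R_t-\rho_t+c_t-\bar c_t,\qquad b_t=w_t^f\otimes w_t^g\otimes\chi(Z_t)+\bar c_t.
\]
For $h\leq h_0$, the estimation errors are $\sigma(Z_t,\F_{t-h})$-measurable, so $\E\|\E(c_t\mid\F_{t-h})\|\leq4\Theta h^{-\beta}$. In particular, $\E\|\bar c_t\|\leq4\Theta\delta$. For $h>h_0$, we have $\E(c_t-\bar c_t\mid\F_{t-h})=0$. The three displayed bounds follow.

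For the last claim, let $\Gamma_v=\sum_{t>v}\|\E(N_t\mid\F_v)\|$. Each summand is at most $21$, so
\[
\E\Gamma_v^2\leq42\sum_{t>v}(t-v)\,\E\|\E(N_t\mid\F_v)\|\leq C,
\]
because $\beta>2$. Let $S_t=\sum_{v\in I,\,v\leq t}N_v$ and $F(x)=\|x\|^4$. The Hessian of $F$ has norm at most $12\|x\|^2$. Hence, for $t\in I$,
\[
F(S_t)-F(S_{t-1})\leq\ip{\nabla F(S_{t-1})}{N_t}+C(1+\|S_t\|^2).
\]
Write $\nabla F(S_{t-1})$ as the sum of $\nabla F(S_v)-\nabla F(S_{v-1})$ over $v\in I$ with $v<t$. The term indexed by $v$ is $\F_v$-measurable and has norm at most $C(1+\|S_v\|^2)$. Summing over $t$ and conditioning on $\F_v$, we find that $\mu=\max_{t\in I}\E F(S_t)$ satisfies
\[
\mu\leq C\sum_{v\in I}\E\{(1+\|S_v\|^2)(1+\Gamma_v)\}\leq C|I|(1+\mu)^{1/2}.
\]
Thus $\mu\leq C|I|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
The variables $V_t=\ip{a_t}{N_t-\E(N_t\mid\F_{t-L})}$ are bounded and adapted. For $h\geq L$, we have $\E(V_t\mid\F_{t-h})=0$. For $h<L$, the vector $a_t$ is $\F_{t-h}$-measurable, so $\E|\E(V_t\mid\F_{t-h})|\leq Ch^{-\beta}$. Therefore $|\E(V_tV_{t-h})|\leq Ch^{-\beta}$ and $\E(\sum_tV_t)^2\leq Cn$. Under the null, Lemma~\ref{lem:dec} gives $\sum_t\E|\ip{a_t}{\hat R_t}-V_t|\leq Cn(\delta+L^{-\beta})$.
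\end{proof}

\subsection{Proof of Theorem~\ref{thm:level}}

Let $u_j=L^{-1}\sum_{t\in B_{j+3}}\rho_t$ and $T_0=L\sum_{j\leq k}\ip{\bar A_j}{u_j}$. Without assuming the null, we prove that
\begin{equation}\label{eq:noise}
\E|T-T_0|\leq CK^2\{\Lambda+(m^3n\Delta)^{1/2}\}.
\end{equation}
Under the null, $T_0=\Delta=0$, so the theorem follows from \eqref{eq:noise} and Markov's inequality.

\medskip\noindent\textbf{Step 1 (Moments of the Stopped Sums):}
Since $\|D_{t,i}\|\leq4m$, every partial sum up to $\nu_t$ has norm at most $(K+4)m\leq5Km$. Let $\mathcal G_{t,i}=\F_{t+2im}$. Then $\nu_t$ is a stopping time for $(\mathcal G_{t,i})_{i\geq0}$. Define
\[
U_{t,i}=\sum_{v\in I_{t,i}}\{N_v-\E(N_v\mid\mathcal G_{t,i-1})\},\qquad
e_{t,i}=\sum_{v\in I_{t,i}}\big\{\|b_v\|+\|\E(N_v\mid\mathcal G_{t,i-1})\|\big\}.
\]
Then
\begin{equation}\label{eq:cell}
\Big\|D_{t,i}-U_{t,i}-\sum_{v\in I_{t,i}}\rho_v\Big\|\leq e_{t,i}.
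\end{equation}
Because of the gap before $I_{t,i}$, we have $\E\|\E(N_v\mid\mathcal G_{t,i-1})\|\leq Cm^{-\beta}$ for $v\in I_{t,i}$.

The $U_{t,i}$ are martingale differences in $i$, and Lemma~\ref{lem:dec} gives $\E\|U_{t,i}\|^4\leq Cm^2$. Let $U_t^*=\max_{i\leq M}\|U_{t,1}+\dots+U_{t,i}\|$. Burkholder's inequality in Hilbert space \citep{Pisier} gives the first bound in
\begin{equation}\label{eq:burk}
\E(U_t^*)^4\leq C\,\E\Big(\sum_{i\leq M}\|U_{t,i}\|^2\Big)^2\leq CL^2.
\end{equation}
By \eqref{eq:cell}, $\|A_t\|\leq U_t^*+O_t$, where $O_t=\sum_ie_{t,i}+\sum_{t<v\leq t+L}\|\rho_v\|$. According to which of the two terms is larger, $\|A_t\|^4$ is at most $16(U_t^*)^4$ or $2(5Km)^3O_t$. Each time $v$ lies in at most $L$ windows, so Jensen's inequality gives
\begin{equation}\label{eq:A4}
\sum_{j\leq k}\E\|\bar A_j\|^4\leq CnL+CK^3m^3n(\delta+m^{-\beta}+\Delta).
\end{equation}

\medskip\noindent\textbf{Step 2 (Noise and Bias):}
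The vector $\bar A_j$ is $\F_{(j+1)L}$-measurable. Put
\[
\tilde S_j=\sum_{t\in B_{j+3}}\{N_t-\E(N_t\mid\F_{(j+1)L})\},\qquad T_1=\sum_{j\leq k}\ip{\bar A_j}{\tilde S_j}.
\]
The summand indexed by $j$ is $\F_{(j+3)L}$-measurable and has mean zero given $\F_{(j+1)L}$. Summands whose indices differ by two or more are therefore orthogonal. Since $\E\|\tilde S_j\|^4\leq CL^2$, the bound \eqref{eq:A4} yields
\[
\E T_1^2\leq C\sum_{j\leq k}\big(\E\|\bar A_j\|^4+\E\|\tilde S_j\|^4\big)\leq CK^3(\Lambda^2+m^3n\Delta).
\]
Here we used $m^{3-\beta}\leq m\leq L$ and $m^3n\delta\leq m^4+(nm\delta)^2$. Finally,
\[
\E|T-T_0-T_1|\leq5Km\sum_{j\leq k}\sum_{t\in B_{j+3}}\E\big\{\|b_t\|+\|\E(N_t\mid\F_{(j+1)L})\|\big\}\leq CKnm(\delta+L^{-\beta}).
\]
This proves \eqref{eq:noise}.

\subsection{Proof of Theorem~\ref{thm:main}(i)}

Put $L_r=\ell r^{1/s}$. The five inequalities $r\geq r_i$ are equivalent, in order, to
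\begin{equation}\label{eq:five}
nL_rr^4\geq1,\quad r\geq\delta,\quad L_r^{1/2}r^2\geq\delta,\quad
L_rr^{2+1/\beta}\geq\delta,\quad L_rr^{2+1/\beta}\geq L_r^{-\beta}.
\end{equation}
Note that $r\leq1$ and $L_r\leq nr$. The first inequality implies $nr^2\geq1$, and the last implies $L_r\geq r^{-1/\beta}\geq1$. Since $\Delta\leq1$, by taking $C_1\geq16$ we may assume that $r\leq1/16$.

\medskip\noindent\textbf{Step 1 (Sizes of the Parameters):}
The inequalities \eqref{eq:five} also hold with $r^{-2}$ in place of $L_r$, and hence with $L_0$. We have $m\leq2\max(L_0^{1/2},r^{-1/\beta})\leq2L_0$. It follows that $M\leq m$, that $2L_0\leq L\leq4L_0\leq n/4$, and that $Lr\leq4L_0^{1/2}\leq4m$. Put $G=nLr^2$. We claim that
\begin{equation}\label{eq:sizes}
L\leq G,\qquad m^{-\beta}\leq r,\qquad \Lambda\leq CG,\qquad m^3nr\leq CG^2.
\end{equation}
The first two bounds are immediate. So are $(nL)^{1/2}\leq G$ and $m^2\leq4(L_0+r^{-1})\leq CG$. The third and fourth inequalities in \eqref{eq:five} give $m\delta\leq2L_0r^2$. It remains to bound $mL^{-\beta}$ and $m^3nr$.

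If $L_0^{1/2}\geq r^{-1/\beta}$, then $L^{-\beta}\leq r^2$, so $mL^{-\beta}\leq Lr^2$. Also $m^3nr\leq8L_0^{3/2}nr\leq8G^2$, because $nL_0^{1/2}r^3=(nL_0r^4)^{1/2}(nr^2)^{1/2}\geq1$.

If $L_0^{1/2}<r^{-1/\beta}$, then the last inequality in \eqref{eq:five} gives $mL^{-\beta}\leq2L_0r^2$. Also $m^2r\leq4$, so $m^3nr\leq4nL\leq4G^2$. This proves \eqref{eq:sizes}.

\medskip\noindent\textbf{Step 2 (Size of the Signal):}
Let $B_j^+=(B_j\cup\dots\cup B_{j+4})\cap[n]$ and $q_j=\sum_{v\in B_j^+}\|\rho_v-u_j\|^2$. By Jensen's inequality and Assumption~\ref{a:drift},
\begin{equation}\label{eq:q}
\sum_{j\leq k}q_j\leq\frac1L\sum_{|v-t|<4L}\|\rho_v-\rho_t\|^2\leq8n(4L/\ell)^{2s}\leq Cnr^2.
\end{equation}
The sets $B_1^+,\dots,B_k^+$ cover $[n]$, so Cauchy--Schwarz gives $n\Delta\leq5L\sum_j\|u_j\|+Cnr$. Define
\[
H_j=\min\{M,\lceil4K/\|u_j\|\rceil\},\qquad \gamma_j=H_jm\|u_j\|^2,\qquad \mathcal S=L\sum_{j\leq k}\gamma_j,
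\]
with $H_j=M$ if $u_j=0$. Then $H_j\|u_j\|\leq5K$. Since $Lr\leq4m$,
\[
\gamma_j\geq\|u_j\|\min(L\|u_j\|/2,\,4Km)\geq\tfrac12Lr(\|u_j\|-r).
\]
Summing over $j$ gives
\begin{equation}\label{eq:S}
\mathcal S\geq G\{\Delta/(10r)-C\}.
\end{equation}

\medskip\noindent\textbf{Step 3 (A Pathwise Inequality):}
Fix $t\in B_j$, and write $u,H,\gamma$ for $u_j,H_j,\gamma_j$. Let $\nu'=\min(\nu_t,H)$, and put
\[
A_t'=\sum_{i\leq\nu'}D_{t,i},\qquad U_t'=\sum_{i\leq\nu'}U_{t,i},\qquad
E_t=\sum_{i\leq H}\Big(e_{t,i}+\sum_{v\in I_{t,i}}\|\rho_v-u\|\Big).
\]
By \eqref{eq:cell},
\[
\ip{A_t'}{u}\geq\nu'm\|u\|^2+\ip{U_t'}{u}-\|u\|E_t.
\]
Call $t$ good if $U_t^*+E_t\leq Km/2$. In that case $D_{t,1}+\dots+D_{t,i}$ is within $Km/2$ of $imu$ for every $i\leq H$.

Suppose that $t$ is good. If $H<M$, then $H\|u\|\geq4K$, which forces $\nu_t\leq H$. If $H=M$, then $\nu_t\leq H$ trivially. Thus $A_t=A_t'$. Moreover, either $\nu_t=M$ or $\nu_t\|u\|>K/2$. In both cases $\nu'\geq H/10$.

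Suppose that $t$ is not good. If $H=M$, we still have $A_t=A_t'$. If $H<M$, then $|\ip{A_t-A_t'}{u}|\leq10Km\|u\|\leq5\gamma/2$. Combining the cases,
\[
\ip{A_t}{u}\geq\gamma/10-3\gamma\,\mathbf 1\{t\text{ not good}\}+\ip{U_t'}{u}-\|u\|E_t.
\]
The indicator is at most $2(U_t^*+E_t)/(Km)$, and $\gamma/(Km)\leq5\|u\|$. Hence
\begin{equation}\label{eq:path}
\ip{A_t}{u_j}\geq\frac{\gamma_j}{10}-\frac{6\gamma_jU_t^*}{Km}-31\|u_j\|E_t+\ip{U_t'}{u_j}.
\end{equation}

\medskip\noindent\textbf{Step 4 (Summing over Time):}
Sum \eqref{eq:path} over $t\in B_j$ and $j\leq k$. The left side becomes $T_0$, and the first term on the right becomes $\mathcal S/10$. We treat the other three terms in turn.

\smallskip\noindent\textbf{Step 4.1:} By \eqref{eq:burk} and $L\leq2m^2$, we have $\E U_t^*\leq Cm$. The terms containing $U_t^*$ thus have total mean at most $C\mathcal S/K$.

\smallskip\noindent\textbf{Step 4.2:} A time $v$ contributes to $E_t$ for at most $H_jm$ starting times $t\in B_j$, and only if $v\in B_j\cup B_{j+1}$. Therefore
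\[
\sum_{t\in B_j}\|u_j\|\,\E E_t\leq H_jm\|u_j\|\Big\{\sum_{v\in B_j\cup B_{j+1}}\E\|b_v\|+CLr+(2Lq_j)^{1/2}\Big\}.
\]
The factor $H_jm\|u_j\|$ is at most $5Km$, and also at most $(L\gamma_j)^{1/2}$. Use the first bound for the term containing $b_v$, and the second for the other two terms. By Cauchy--Schwarz, \eqref{eq:q} and \eqref{eq:sizes}, the sum over $j$ is at most
\[
CKmn\delta+C(\mathcal SG)^{1/2}\leq CKG+C(\mathcal SG)^{1/2}.
\]

\smallskip\noindent\textbf{Step 4.3:} The variable $\sum_{t\in B_j}\ip{U_t'}{u_j}$ is $\F_{(j+1)L}$-measurable. By optional stopping, it has mean zero given $\F_{(j-1)L}$. Since $\E\|U_t'\|^2\leq CH_jm$, its second moment is at most $CL^2\gamma_j$. Variables whose indices differ by two or more are orthogonal. So the sum over $j$ has second moment at most $CL\mathcal S\leq CG\mathcal S$.

\medskip\noindent\textbf{Step 5 (Conclusion):}
By \eqref{eq:sizes} and \eqref{eq:S}, $(m^3n\Delta)^{1/2}\leq CG(\Delta/r)^{1/2}\leq C\{G+(\mathcal SG)^{1/2}\}$. Together with \eqref{eq:noise} and Step 4, this shows that $T\geq\mathcal S/10-\mathcal E$ for a nonnegative random variable with
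\[
\E\mathcal E\leq C\mathcal S/K+CK^2\{G+(\mathcal SG)^{1/2}\}.
\]
Fix $K$ so large that $20C/K\leq\alpha/2$. If $\Delta\geq C_1\lambda r$, then \eqref{eq:S} gives $\mathcal S/G\geq C_1\lambda/10-C$. For large $C_1$, Markov's inequality gives $\PP(\mathcal E>\mathcal S/20)\leq\alpha$. Since $c_\alpha\leq CK^2G/\alpha$, for large $C_1$ we also have $\mathcal S/20>\lambda c_\alpha$. This proves the power claims. The level follows from Theorem~\ref{thm:level}.

\section{Proofs of the Lower Bounds and Corollaries}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{sub:lower}

\textbf{Step 1 (Reduction to Signs):}
Let $X_t$ and $Y_t$ each be plus or minus a fixed unit vector, and identify them with their signs. Then $\phi(X_t)=\phi_0+X_t\phi_1$ and $\psi(Y_t)=\psi_0+Y_t\psi_1$, where
\[
\|\phi_1\|^2=\|\psi_1\|^2=\kappa=(1-e^{-2})/2\in(1/3,1/2).
\]
Take $\hat f_t=\phi_0$ and $\hat g_t=\psi_0$ throughout, and let $\F_t$ be trivial for $t\leq0$.

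Our covariates take finitely many values, which we encode as distinct points of a small ball in $\mathbb{R}^{d_Z}$. Consider the scalar problem with $\phi(x)=x$, $\psi(y)=y$, $\chi=1$ and fitted values zero. As the ball shrinks, $\Delta$ and each left side in Assumptions~\ref{a:dep}--\ref{a:drift} converge to their scalar counterparts, multiplied by $\kappa^{1/2}$, $\kappa$ or $\kappa^2$. Only finitely many nontrivial inequalities involve $\chi$, and their right sides are positive. We use only finitely many distributions. It therefore suffices to verify the assumptions in the scalar problem with $\Theta=1$, at the cost of a factor $3$ in $\Delta$. We use the scalar notation from now on.

Let $\mathsf Q(u)$ be the law with mass $(1+uxy)/4$ at $(x,y)\in\{\pm1\}^2$. Its means are zero and its covariance is $u$. For $\zeta\in\{\pm1\}$, let $\mathsf N(u,\zeta)$ be the law of two independent signs with means $\zeta|u|^{1/2}$ and $\zeta\,\mathrm{sgn}(u)|u|^{1/2}$. Under this law, both squared estimation errors and the product of the errors equal $|u|$. The basic identity is
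\begin{equation}\label{eq:mix}
\mathsf Q(u)=\tfrac12\mathsf N(u,1)+\tfrac12\mathsf N(u,-1).
\end{equation}

Let $c>0$ be a small constant depending on $(\alpha,\beta)$. Put $N=\lceil1/(cr)\rceil$ and $a=1/N$, so that $cr/2\leq a\leq cr$. In this section, let $L=\max(2,\lceil L_r\rceil)$. Then $L_r\leq L\leq\min(2L_r,n)$. Divide $[n]$ into blocks of length $L$, the last possibly shorter. Put $\omega_t=|\sin(\pi t/L)|$, and consider covariances of the form
\begin{equation}\label{eq:alt}
\rho_t=a\sigma_j\omega_t\quad\text{for }t\text{ in block }j,\qquad\sigma_j\in\{0,\pm1\}.
\end{equation}
They satisfy Assumption~\ref{a:drift}, because $|\rho_{t+h}-\rho_t|\leq\pi a(h/L)^s\leq(h/\ell)^s$. The mean of $\omega_t$ over a complete block is at least $1/2$. Hence $\Delta\geq a/4$ if no $\sigma_j$ is zero.

One of the inequalities in \eqref{eq:five} is an equality, and we treat the five cases separately. In every mixture below, the $\sigma_j$ and $\zeta_t$ are independent fair signs. If a mixture of alternatives gives the data the same law as a mixture of nulls, then a test of level $\alpha$ has power at most $\alpha$ at one of those alternatives.

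\medskip\noindent\textbf{Step 2 (The Case $r=r_1$):}
Let the covariate be constant, and let the pairs $(X_t,Y_t)$ be independent with laws $\mathsf Q(\rho_t)$, with $\rho_t$ as in \eqref{eq:alt}. The chi-squared divergence of the mixture over $\sigma$ from the null $\mathsf Q(0)^{\otimes n}$ is at most
\[
\cosh(La^2)^{\lceil n/L\rceil}-1\leq\exp(nLa^4)-1\leq\exp(2c^4)-1.
\]
For small $c$, the total variation distance is less than $1-2\alpha$, as required.

\medskip\noindent\textbf{Step 3 (The Case $r=r_2$):}
By \eqref{eq:mix}, the alternative $\mathsf Q(a)^{\otimes n}$ is a mixture of the nulls $\bigotimes_t\mathsf N(a,\zeta_t)$. Their products of errors equal $a\leq\delta$.

\medskip\noindent\textbf{Step 4 (The Case $r=r_3$):}
Let $\bar P$ be the mixture from Step 2. Define $Z_t$ to be the $\bar P$-conditional mean of $X_tY_t$ given the earlier pairs. It is a fixed function of the earlier products $X_vY_v$. Under $\bar P$, the conditional law of $(X_t,Y_t)$ given the past is $\mathsf Q(Z_t)$.

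Add this covariate to each alternative from Step 2, and use the filtration of the data. For fixed $\sigma$, the pair $(X_t,Y_t)$ is independent of $\F_{t-1}$, and hence of $Z_t$. So the regression functions vanish, \eqref{eq:alt} still holds, and all three assumptions are satisfied.

For a fixed sign sequence $\zeta$, define $P_\zeta$ by drawing $(X_t,Y_t)$ from $\mathsf N(Z_t,\zeta_t)$ given the past. This law satisfies \eqref{eq:null}, and the three quantities in Assumption~\ref{a:dep} vanish. Each $\zeta_t$ enters exactly one factor of the likelihood. By \eqref{eq:mix}, the mixture of the $P_\zeta$ is therefore $\bar P$.

It remains to check the errors. Under every $P_\zeta$, the product $X_tY_t$ has conditional mean $Z_t$. So the products, and with them the covariates, have the same law as under $\bar P$. Under $\bar P$, the covariate $Z_t$ is $a\omega_t$ times the posterior mean of $\sigma_j$. The expected absolute posterior mean equals the total variation distance between the laws of the earlier pairs in block $j$ for $\sigma_j=1$ and $\sigma_j=-1$. The Hellinger affinity of these laws is at least $(1-a^2)^{L/2}$, so that distance is at most $\{1-(1-a^2)^L\}^{1/2}\leq aL^{1/2}$. The expected product of errors at time $t$ is thus
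\[
\E|Z_t|\leq a^2L^{1/2}\leq2c^2L_r^{1/2}r^2\leq\delta.
\]

\medskip\noindent\textbf{Step 5 (Alternatives with Bursts):}
Put $x=\lfloor r^{-1/\beta}\rfloor\geq r^{-1/\beta}/2$. Divide each block into slots of length $x$, the last possibly shorter. For fixed $\sigma$, each slot in block $j$ independently has \emph{state} $\sigma_j$ with probability $a$, and state $0$ otherwise. Given the states, the pairs are independent, with law $\mathsf Q(\varsigma\omega_t)$ in a slot of state $\varsigma$. Let $\F_t$ be generated by the data up to time $t$ and the states of all slots begun by then.

The covariances are given by \eqref{eq:alt}. The regression functions and the first two quantities in Assumption~\ref{a:dep} vanish. The third vanishes for $h\geq x$, because $t-h$ then precedes the slot of $t$. For $h<x$, it is at most $2a\leq r\leq h^{-\beta}$. So these alternatives satisfy all three assumptions.

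For $t$ in block $j$, let $\tau_t=\sigma_j$ if an earlier slot of that block has a nonzero state, and let $\tau_t=0$ otherwise. Then $\PP(\tau_t\neq0)\leq aL/x$. The mixture over $\sigma$ can be generated slot by slot. Each state is nonzero with probability $a$. A nonzero state equals $\tau_t$ if $\tau_t\neq0$, and is a fresh fair sign if $\tau_t=0$.

\smallskip\noindent\textbf{Step 5.1 (The Case $r=r_5$):}
Let the covariate be constant. Under the mixture, each pair has law $\mathsf Q(0)$. So the mixture itself satisfies \eqref{eq:null}, and it has no estimation error. The first two quantities in Assumption~\ref{a:dep} vanish. The third is at most $a\leq h^{-\beta}$ for $h<x$, and is zero for $h\geq L$. For $x\leq h<L$, condition on everything before the slot of $t$. The conditional mean of $X_tY_t$ is then $a\omega_t\tau_t$, so the third quantity is at most
\[
a^2L/x\leq4c^2L_rr^{2+1/\beta}=4c^2L_r^{-\beta}\leq L^{-\beta}\leq h^{-\beta},
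\]
for small $c$. Hence the mixture is a single null distribution in the model.

\smallskip\noindent\textbf{Step 5.2 (The Case $r=r_4$):}
Give each slot an independent uniform label in $[N]$. Let $Z_t$ consist of $\tau_t$ and the label of the slot of $t$. For fixed $\sigma$, the covariate $Z_t$ is independent of the state and the pairs in that slot. So the verification in Step 5 is unaffected.

We index the nulls by a sign sequence $\zeta$ and a key in $[N]$ for each slot. In a slot with $\tau_t=0$, generate the state and the pairs as in the mixture, independently of the label. In a slot with $\tau_t\neq0$, draw the pairs independently. Their laws are $\mathsf N(\tau_t\omega_t,\zeta_t)$ if the label equals the key, and $\mathsf Q(0)$ otherwise. The state of such a slot is defined to be $\tau_t$ in the first case and $0$ in the second.

Given $Z_t$, the pair has law $\mathsf N(\tau_t\omega_t,\zeta_t)$ or $\mathsf Q(0)$, so \eqref{eq:null} holds. Given $Z_t$, its means do not depend on the past, so the first two quantities in Assumption~\ref{a:dep} vanish. Given the label, the current state and the past, $\varepsilon_t\xi_t$ has mean $\varsigma\omega_t\mathbf 1\{\tau_t=0\}$. The third quantity is therefore at most $a\leq h^{-\beta}$ for $h<x$. It is zero for $h\geq x$, by the symmetry of the fresh sign. The expected product of errors at time $t$ is at most
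\[
a\,\PP(\tau_t\neq0)\leq a^2L/x\leq4c^2L_rr^{2+1/\beta}\leq\delta.
\]

Now draw the keys independently and uniformly, and mix over $\zeta$. The event that a label equals its key has probability $a$ and is independent of the label. By \eqref{eq:mix}, the data have exactly the same law as under the mixture of alternatives. This completes the proof.

\subsection{Proof of Theorem~\ref{thm:indep}}

We keep the blocks and the scalar notation of Section~\ref{sub:lower}, but change the amplitude $a$. Since $L_r^{1/2}r^2=\delta\leq r$, we have $Lr^2\leq2$ and $Lr^4\leq2\delta^2$. Put
\[
J=\lceil\log(e+n\delta^2)\rceil,\quad a=cr/J,\quad \eta=(2JL^{1/2})^{-1},\quad y=(a/\eta)^2=4c^2Lr^2\leq8c^2.
\]

\noindent\textbf{Step 1 (Matching Moments):}
Let $\lambda_0,\dots,\lambda_J$ be the Lagrange weights for evaluation at $y$ from the nodes $0,1^2,\dots,J^2$. They sum to one. For $i\geq1$,
\[
|\lambda_i|\leq\frac{y}{i^2}\prod_{l\in[J],\,l\neq i}\frac{l^2}{|l^2-i^2|}
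=\frac{y}{i^2}\cdot\frac{2(J!)^2}{(J-i)!\,(J+i)!}\leq\frac{2y}{i^2}.
\]
Thus $\sum_{i\geq1}|\lambda_i|\leq4y$. Write $\upsilon_u$ for the uniform law on $\{\pm u\}$. Define probability measures
\[
\mu_1\propto\upsilon_a+\sum_{i\geq1}\lambda_i^-\upsilon_{i\eta},\qquad
\mu_0\propto\lambda_0\upsilon_0+\sum_{i\geq1}\lambda_i^+\upsilon_{i\eta},
\]
where $\lambda_i^{\pm}$ are the positive and negative parts. The two normalizing constants are equal and lie in $[1,1+4y]$. The moments of $\mu_0$ and $\mu_1$ agree up to order $2J+1$. Their moments of order $l\geq2J+2$ differ by at most $a^l+4y(J\eta)^l\leq5y(J\eta)^l$. For small $c$, we also have $\mu_0(\{0\})\geq1/2$.

\medskip\noindent\textbf{Step 2 (The Mixtures Are Close):}
Independently for each block, draw $u$ from $\mu_0$ or from $\mu_1$, and then draw independent pairs with laws $\mathsf Q(u\omega_t)$. Under $\mu_0$, the density of a block with respect to the uniform law is at least $1/2$. Expand $\prod_t(1+u\omega_tX_tY_t)$ and use the orthogonality of the monomials. The chi-squared divergence for one block is then at most
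\[
2\sum_{l\geq2J+2}\binom Ll25y^2(J\eta)^{2l}\leq50y^2\sum_{l\geq2J+2}4^{-l}\leq5y^216^{-J}.
\]
The sum over the at most $2n/L$ blocks is at most $320c^4n\delta^216^{-J}\leq320c^4$. So the total variation distance between the two laws of the data is $O(c^2)$.

\medskip\noindent\textbf{Step 3 (The Mixtures Lie in the Model):}
In each block whose $u$ comes from a component $\upsilon_{i\eta}$, use \eqref{eq:mix} to write $\mathsf Q(u\omega_t)$ as a mixture of independent laws. This expresses the $\mu_0$ law as a mixture of nulls. It expresses the $\mu_1$ law as a mixture of laws that satisfy \eqref{eq:alt}, and hence Assumption~\ref{a:drift}. Every component has temporally independent observations.

In both mixtures, the time-averaged product of errors has prior mean at most
\[
\sum_{i\geq1}|\lambda_i|\,i\eta\leq2yJ\eta=4c^2L^{1/2}r^2\leq6c^2\delta.
\]
So Assumption~\ref{a:reg} fails with prior probability at most $6c^2$. Under $\mu_1$, each $\sigma_j$ is zero with probability at most $4y$. Markov's inequality shows that $\Delta<a/8$ has prior probability at most $8y$.

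Suppose that a test has level $\alpha$, and power at least $1-\alpha$ whenever $\Delta\geq a/8$. Its rejection probabilities under the two mixtures then differ by at least $1-2\alpha-O(c^2)$. For small $c$, this contradicts Step 2.

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:ls}]
Let $r'=\max(r_1,r_2,r_3)$ and $L'=n(r')^{1/s}$. Since $s\geq1/2$ and $\beta>2$,
\[
L'\geq n^{(4s-1)/(4s+1)}\geq1/r_1\geq(r')^{-2/\beta}.
\]
Hence $L'(r')^{2+1/\beta}\geq(L')^{1/2}(r')^2$. The right side is at least $\delta$, and also at least $(r')^2\geq(L')^{-\beta}$. So $r'\geq r_4$ and $r'\geq r_5$, which gives the formula for $r$. The last claim follows from $r_3/r_1=(n\delta^2)^{s/(4s+1)}$ and $r_1\geq n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uncond}]
Let $h_0=\lceil n^{1/2}\rceil$. For $t\geq2h_0$, let $\hat f_t$ be the average of $\phi(X_v)$ over $t-2h_0<v\leq t-h_0$. For smaller $t$, let $\hat f_t=0$. Define $\hat g_t$ in the same way.

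Assumption~\ref{a:dep} gives $|\E\ip{\varepsilon_v}{\varepsilon_{v+h}}|\leq2\Theta h^{-\beta}$, so the averaged errors have second moment at most $C/h_0$. The time-averaged squared bias is at most $(2h_0/n)^{2s}$, and the initial times contribute $O(h_0/n)$. By Cauchy--Schwarz, Assumption~\ref{a:reg} holds with $\delta=Cn^{-1/2}$ for large $n$. The upper bound follows from Theorem~\ref{thm:main}(i) and Corollary~\ref{cor:ls}. The lower bound is Step 2 of Section~\ref{sub:lower}, applied with $\delta=0$. There the covariate, $f_t$ and $g_t$ are all constant.
\end{proof}

\end{document}
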